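\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cale{{\cal E}}
\def\calc{{\cal C}}
\def\calf{{\cal F}}
\def\calk{{\cal K}}
\def\caln{{\cal N}}
\def\call{{\cal L}}
\def\calo{{\cal O}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{The exponential transform for Hamilton Jacobi Bellman equations
in infinite dimensions with superquadratic Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a controlled Ornstein-Uhlenbeck process in a Hilbert space. The
operator $A$ is selfadjoint, nonpositive and commutes with the covariance $Q$,
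and the controls are unconstrained and act through $\sqrt Q$. The exponential
(Hopf-Cole) transform gives the optimal feedbacks when the Hamiltonian is
quadratic. We prove that the same feedbacks remain optimal, up to a dimension
free factor, when the Hamiltonian is a power $p>2$. Precisely, among all controls
that give the final state a prescribed law, the F\"ollmer control minimizes
$\E\int_0^T|u_t|^q\,dt$, $q=p/(p-1)$, up to the factor $1+4(p-2)$. The linear
growth in $p$ cannot be improved. We deduce a characterization of the laws that
can be reached at finite cost, and of the sets on which a measurable final
condition can be changed without changing the value function.
\end{abstract}

\section{Introduction}

The object of this paper is the Hamilton Jacobi Bellman equation
\begin{equation}\label{hjb}
\left\{\begin{array}{l}
\displaystyle -\frac{\partial v}{\partial t}(t,x)=\call v(t,x)
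-\frac1p\,\big|\nabla^{\sqrt Q}v(t,x)\big|^p,\qquad t\in[0,T],\ x\in H,\\[2mm]
v(T,x)=\phi(x),
\end{array}\right.
\end{equation}
in a real separable Hilbert space $H$. Here $p\geq2$,
$\nabla^{\sqrt Q}=\sqrt Q\,\nabla$, and
$\call f=\frac12{\rm Tr}\,(Q\nabla^2f)+\<Ax,\nabla f\>$ is the formal generator
of an Ornstein-Uhlenbeck semigroup $P_t$. Equation (\ref{hjb}) comes from the
state equation
\begin{equation}\label{state}
dX^u_t=\big[AX^u_t+\sqrt Q\,u_t\big]dt+\sqrt Q\,dW_t,\qquad X^u_0=x,
\end{equation}
and the cost $\frac1q\E\int_0^T|u_t|^qdt+\E\phi(X^u_T)$, where $q=p/(p-1)\in(1,2]$.
We write $\caln_T$ for the Gaussian law of the uncontrolled state at time $T$.

For $p=2$ the problem is solved by the exponential transform
$v=-\log P_{T-t}[e^{-\phi}]$. The optimal feedback has the form
\begin{equation}\label{feedback}
u_t=\nabla^{\sqrt Q}\log P_{T-t}[f](X_t),
\end{equation}
with $f$ a probability density with respect to $\caln_T$. By a theorem of
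F\"ollmer \cite{Fo}, see also \cite{DP,BD,Le}, the control (\ref{feedback}) has the
least quadratic cost among those that give $X_T$ the law $f\caln_T$. This least
cost is the relative entropy. So the laws that can be reached are those of finite
entropy, and the final condition matters only up to $\caln_T$-null sets.

For $p>2$ the transform no longer linearizes (\ref{hjb}). Masiero \cite{Mas}
solves the equation and the control problem for bounded Lipschitz $\phi$, with
commuting $A$ and $Q$ as the main example. Her admissible controls are only
$q$-integrable. The Girsanov theorem does not apply to them, and they can make the
law of $X_T$ singular with respect to $\caln_T$. Our aim is to find what such
controls can achieve, and at what price.

The answer is that the feedbacks (\ref{feedback}) still solve the problem, up to a
constant. Assume that $A$ is selfadjoint, nonpositive and commutes with $Q$
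(hypothesis \ref{ipAQ}). Let $u$ be any $q$-integrable adapted control, and let
$\nu$ be the law of $X^u_T$. Then (\ref{feedback}) has a meaning even if $\nu$ has
no density. It defines a control $u^\nu$ with the same final law, and
\begin{equation}\label{mainintro}
\E\int_0^T|u^\nu_t|^q\,dt\leq\big(1+4(p-2)\big)\,\E\int_0^T|u_t|^q\,dt .
\end{equation}
This is theorem \ref{main}. The constant does not depend on $A$, $Q$, $T$, $x$ or
the dimension, and for $p=2$ we recover F\"ollmer's theorem. Linear growth in $p$
is necessary already for $H=\R$. The control $u^\nu$ does not depend on $q$, and it
satisfies the same inequality for a whole class of convex radial costs.

The left hand side of (\ref{mainintro}) is an explicit functional of $\nu$, built
from the linear semigroup alone. It takes over the role of the entropy.
\begin{itemize}
\item A law can be reached at finite cost if and only if this functional is
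finite (theorem \ref{main}).
\item The value function is estimated from both sides by a static minimization
problem, with no loss when $p=2$ (theorem \ref{value}).
\item A Borel set is irrelevant for the final condition if and only if the
functional is infinite for all laws concentrated on it (theorem \ref{polar}).
\end{itemize}
Throughout, the controls are unconstrained and there is no running cost on the state.

Let us compare with earlier work. Equations like (\ref{hjb}) in Hilbert spaces are
solved in \cite{Go,Mas,MR} for Lipschitz or locally Lipschitz final conditions.
Continuous final conditions are treated in \cite{Mas,Mas2,ABM} in the quadratic
case. Backward equations with superquadratic generator are studied in \cite{DHB}.
Control with prescribed final law and nonquadratic cost is studied in $\R^n$ in
\cite{BLT,Mi}. In particular Mikami \cite{Mi} proves that for $q<2$ the least cost
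is finite exactly when the Monge-Kantorovich cost of order $q$ is finite. Thus in
$\R^n$ every point can be reached exactly. In infinite dimensions no moment
condition is sufficient: for the heat equation on an interval with white noise, we
find that the state can be driven exactly to zero if and only if $q<4/3$. To our
knowledge (\ref{mainintro}) is new also in finite dimensions.

The proof has two steps. We first reflect time at $T$, so that the marginals of the
controlled process, followed by those of the F\"ollmer process in reverse order,
solve a single Fokker-Planck equation. We then replace the drift of this equation by
a bounded one, in such a way that the solution is unchanged outside a set of
controlled measure. The classical entropy estimate, see e.g.\ \cite{BKRS}, applies
to the bounded drift. The idea of obtaining a decomposition of this kind from an
obstacle problem is due to Ouyang, Spector and Stockdale \cite{OSS}, who proved in
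this way a dimension free weak type bound for the Riesz transform; see \cite{GM}
for the Gaussian case. Our obstacle problem is parabolic and vector valued. Since
the estimate is nonlinear, its constraint also has to depend on the unknown density.

The plan is the following. Section \ref{secprel} fixes the assumptions and
constructs $u^\nu$. Section \ref{secfp} proves the basic estimate for bounded
controls in finite dimensions. Section \ref{secmain} contains the main theorem and
its application to the value function. Section \ref{secheat} deals with the heat
equation.

\section{Preliminary results on the state equation and its bridges}\label{secprel}

We fix $T>0$ and $x\in H$. The space $H$ may be finite dimensional.

\begin{hypothesis}\label{ipAQ}
\begin{enumerate}
\item The operator $A$ is selfadjoint and $A\leq0$.
\item The operator $Q$ is bounded, symmetric, positive and injective. It commutes
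with $e^{tA}$, and $Q_t=\int_0^te^{2sA}Q\,ds$ is of trace class, for all $t>0$.
\end{enumerate}
\end{hypothesis}

Injectivity is only a normalization, since neither the noise nor the control acts
on $\ker Q$. The eigenspaces of $Q_T$ are finite dimensional, span $H$, and are
invariant under $e^{tA}$ and $Q$. Hence there is an orthonormal basis $(e_k)$ with
\[
Ae_k=-\alpha_ke_k,\qquad Qe_k=\lambda_ke_k,\qquad \alpha_k\geq0,\quad\lambda_k>0 .
\]
We denote by $\Pi_n$ the projection on the span of $e_1,\dots,e_n$, which we
identify with $\R^n$. We denote by $\gamma_n$ the standard Gaussian measure on $\R^n$.

We use the weak formulation. A \emph{control} consists of a filtered probability
space, a cylindrical Wiener process $W$ in $H$ for that filtration, and a
progressively measurable $H$-valued process $u$ with $\E\int_0^T|u_t|dt<\infty$.
The state $X^u$ is the mild solution of (\ref{state}). The cost of $u$ is
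$\E\int_0^Tg(|u_t|)dt$, where $g$ satisfies the following.

\begin{hypothesis}\label{ipg}
Let $1<q\leq2$ and $p=q/(q-1)$. The function $g:[0,\infty)\to[0,\infty)$ is convex,
with $g(0)=0<g(1)$. Moreover $g(\sqrt r)$ is concave in $r$, and $g(r)/r^q$ is
nondecreasing.
\end{hypothesis}

Examples are $r^q$, $r^q+r^2$ and $(1+r^2)^{q/2}-1$. The hypothesis implies
\begin{equation}\label{growth}
g(2r)\leq4g(r)\quad(r\geq0),\qquad g(1)\,r^q\leq g(r)\leq g(1)\,r^2\quad(r\geq1).
\end{equation}
For a Borel probability measure $\nu$ on $H$ we set, with $\inf\emptyset=+\infty$,
\[
\calc_g(\nu)=\inf\Big\{\E\int_0^Tg(|u_t|)\,dt\ :\ X^u_T\text{ has law }\nu\Big\}.
\]

We pass to coordinates in which the uncontrolled state is a standard Gaussian at
all times. For $0<t\leq T$ let
\[
c_k(t)=\int_0^te^{-2\alpha_ks}ds,\qquad a_k(t)=\frac1{c_k(t)},\qquad
\eta_k(t,y)=\frac{\<y-e^{tA}x,e_k\>}{\sqrt{\lambda_kc_k(t)}},
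\]
and let $\eta^n=(\eta_1,\dots,\eta_n)$. Since $c_k'=1-2\alpha_kc_k>0$,
\begin{equation}\label{ode}
a_k'/a_k=2\alpha_k-a_k,\qquad a_k>2\alpha_k .
\end{equation}
The processes $Z^k_t=\eta_k(t,X^u_t)$ and $\xi^k_t=\sqrt{c_k(t)}\,Z^k_t$ satisfy
$\xi^k_0=0$ and
\begin{equation}\label{coord}
d\xi^k=(-\alpha_k\xi^k+u^k)\,dt+dW^k,\qquad
dZ^k=-\tfrac12a_kZ^k\,dt+\sqrt{a_k}\,(u^kdt+dW^k).
\end{equation}
In these coordinates $\nabla^{\sqrt Q}$ becomes the time dependent operator
$D=(D_1,\dots,D_n)$. Its components and their adjoints in $L^2(\gamma_n)$ are
\[
D_k=\sqrt{a_k(t)}\,\partial_k,\qquad D_k^*=\sqrt{a_k(t)}\,(z_k-\partial_k).
\]
For a vector field $F$ we write $D^*F=\sum_kD_k^*F_k$.

If $u=0$, the generator of $(Z^1,\dots,Z^n)$ is $-\frac12D^*D$. The correlation of
$Z^k_t$ and $Z^k_T$ is then
\[
\theta_k(t)=\exp\Big(-\frac12\int_t^Ta_k(s)\,ds\Big)
=e^{-\alpha_k(T-t)}\sqrt{c_k(t)/c_k(T)} .
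\]
The transition density from time $t<T$ to time $T$, with respect to $\gamma_n$, is
the symmetric Mehler kernel
\[
M^n_t(z,z')=\prod_{k=1}^n(1-\theta_k^2)^{-1/2}
\exp\Big(\frac{z_k^2}2-\frac{(z_k-\theta_kz_k')^2}{2(1-\theta_k^2)}\Big).
\]
For fixed $t$ and $z$, this kernel and its derivatives in $z$ are bounded continuous
functions of $z'$.

\begin{definition}\label{defenergy}
Let $\nu$ be a Borel probability measure on $H$, and let $\nu_n$ be its image under
$\eta^n(T,\cdot)$. For $0<t<T$ set $h^n_t(z)=\int M^n_t(z,z')\,\nu_n(dz')$. The
energy of $\nu$ is
\[
\cale_g(\nu)=\sup_n\cale^n_g(\nu),\qquad
\cale^n_g(\nu)=\int_0^T\!\!\int_{\R^n}g\big(|D\log h^n_t|\big)\,h^n_t\,d\gamma_n\,dt .
\]
\end{definition}

Each $h^n_t$ is a smooth positive probability density, and
$\partial_th^n=\frac12D^*Dh^n$. By the product form of the kernel,
\begin{equation}\label{consist}
h^n_t=\int h^{n+1}_t\,\gamma_1(dz_{n+1}),\qquad
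D_kh^n_t=\int D_kh^{n+1}_t\,\gamma_1(dz_{n+1}),\quad k\leq n .
\end{equation}
Hence $\cale^n_g(\nu)$ is nondecreasing in $n$, by the Jensen inequality.
If $\nu=f\caln_T$ and $f$ depends on finitely many coordinates, then
$h^n_t(\eta^n(t,y))=P_{T-t}[f](y)$ for large $n$. In this case
\begin{equation}\label{energyf}
\cale_g(f\caln_T)=\int_0^TP_t\Big[P_{T-t}[f]\;
g\big(|\nabla^{\sqrt Q}\log P_{T-t}[f]|\big)\Big](x)\,dt ,
\end{equation}
which is the cost of the feedback (\ref{feedback}). The next proposition carries
F\"ollmer's construction over to every law of finite energy.

\begin{proposition}\label{follmer}
Assume hypotheses \ref{ipAQ} and \ref{ipg}, and let $\cale_g(\nu)<\infty$. There is
a control $u^\nu$, in feedback form, such that the final state has law $\nu$ and
\[
\E\int_0^Tg(|u^\nu_t|)\,dt=\cale_g(\nu).
\]
Its construction does not involve $g$. We call it the F\"ollmer control of $\nu$.
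\end{proposition}

\begin{proof}
Let $Y$ have law $\nu$, and let $\bar Z^k$ be the coordinates of an uncontrolled
process independent of $Y$. Set
\[
Z^k_t=\bar Z^k_t+\theta_k(t)\big(\eta_k(T,Y)-\bar Z^k_T\big),\qquad
\xi^k_t=\sqrt{c_k(t)}\,Z^k_t,\qquad \xi^k_0=0.
\]
Given $Y$, these are the uncontrolled coordinates conditioned to end at
$\eta_k(T,Y)$. Let $Z^{(n)}=(Z^1,\dots,Z^n)$, with natural filtration $(\calf^n_t)$.
By the Markov property, for $t<T$ the law of $Z^{(n)}$ up to time $t$ has density
$h^n_t(Z^{(n)}_t)$ with respect to the uncontrolled law. Put
$u^n_t=D\log h^n_t(Z^{(n)}_t)$. By the It\^o formula and the Girsanov theorem,
\[
W^{n,k}_t=\xi^k_t+\int_0^t\big(\alpha_k\xi^k_s-u^{n,k}_s\big)\,ds,\qquad k\leq n,
\]
is an $n$-dimensional $(\calf^n_t)$-Wiener process on $[0,T)$. Moreover
$\E\int_0^Tg(|u^n_t|)dt=\cale^n_g(\nu)$. So $u^n$ is integrable and $W^{n,k}$
extends continuously to $[0,T]$.

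By (\ref{consist}), $(u^{n,k})_{n\geq k}$ is a martingale on $(0,T)\times\Omega$,
for the $\sigma$-fields generated by $(t,Z^{(n)}_t)$. It is bounded in $L^q$ by
(\ref{growth}). Hence it converges almost everywhere and in $L^1$ to a process
$u^k$, which is a Borel function of $(t,Z^1_t,Z^2_t,\dots)$. By the Fatou lemma,
$u^\nu=\sum_ku^ke_k$ takes values in $H$ and has cost at most $\cale_g(\nu)$. Since
$u^n$ is a conditional expectation of $\Pi_nu^\nu$, the Jensen inequality gives
equality.

As $n\to\infty$, $W^{n,k}$ converges uniformly in probability to
$W^k=\xi^k+\int_0^\cdot(\alpha_k\xi^k-u^k)ds$. For $n\geq j$, the increments of
$(W^{n,1},\dots,W^{n,j})$ after time $s$ are Brownian and independent of
$\calf^j_s$. This property passes to the limit. Thus $W=(W^k)$ is a cylindrical
Wiener process for the filtration generated by all the coordinates. By
(\ref{coord}), the state driven by $W$ and $u^\nu$ has coordinates $\xi^k$. So it
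equals $Y$ at time $T$.
\end{proof}

\section{The Fokker-Planck equation: bounded controls}\label{secfp}

In this section hypothesis \ref{ipAQ} is in force, $n$ is fixed and
$\gamma=\gamma_n$. The control $u$ is bounded and vanishes on $[0,t_0]$, for some
$t_0\in(0,T)$. We let $\nu$ be the law of $X^u_T$, and we write $h_t=h^n_t$ and
$Z_t=\eta^n(t,X^u_t)$.

\subsection{Reflection of time and the linear equation}

Let $I=[t_0,2T-t_0]$. For $t>T$ we set $a_k(t)=a_k(2T-t)$, and we define $D$ and
$D^*$ accordingly. The functions $a_k$ are positive and Lipschitz continuous on $I$.
Put
\[
\Lambda=\partial_t+\tfrac12D^*D,\qquad \kappa_k=\frac{a_k}2+\frac{a_k'}{2a_k}.
\]
From $D_jD_k^*-D_k^*D_j=a_k\delta_{jk}$ and
$\partial_tD_k^*-D_k^*\partial_t=\frac{a_k'}{2a_k}D_k^*$ we get
\begin{equation}\label{commut}
\Lambda D_k^*=D_k^*(\Lambda+\kappa_k).
\end{equation}
By (\ref{ode}), $\kappa_k=\alpha_k$ for $t<T$ and $\kappa_k=a_k-\alpha_k$ for $t>T$.
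Therefore
\begin{equation}\label{sign}
\kappa_k\geq0\quad\text{on both halves of }I .
\end{equation}
The assumptions on $A$ and $Q$ enter the estimate through (\ref{commut}) and
(\ref{sign}).

We write $\mathbb L^2=L^2(I\times\R^n,dt\otimes\gamma)$, for scalar or vector
functions, and $\iint$ for integrals with respect to $dt\otimes\gamma$. The Gaussian
Sobolev spaces are denoted by $W^{j,2}(\gamma)$. Equations for functions in
$\mathbb L^2$ are meant after testing against the Hermite polynomials.

\begin{lemma}\label{linear}
\begin{enumerate}
\item For a vector field $F\in\mathbb L^2$ there is a unique solution $w=SF$ of
\[
(\Lambda+\kappa_k)w_k=F_k,\qquad w_k(t_0)=0,\qquad k\leq n .
\]
It belongs to $H^1(I;L^2(\gamma))\cap L^2(I;W^{2,2}(\gamma))$. The operators $S$ and
$D^*S$ are compact in $\mathbb L^2$. The unique solution of $\Lambda\rho=D^*F$,
$\rho(t_0)=1$, is $\rho=1+D^*SF$.
\item For a measurable vector field $\beta$ with $|\beta|\leq R$ there is a unique
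solution $\rho^\beta\in\mathbb L^2$ of
\begin{equation}\label{fp}
\Lambda\rho=D^*(\beta\rho),\qquad\rho(t_0)=1 .
\end{equation}
For every $t$, $\rho^\beta_t$ is a probability density and
$\|\rho^\beta_t\|_{L^2(\gamma)}\leq e^{R^2T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Hermite polynomial of multi-index $i$ is an eigenfunction of $D^*D$. Its
eigenvalue $\sum_ka_k(t)i_k$ is comparable to $|i|$, uniformly on $I$. Solving the
scalar equation for each Hermite coefficient and using the Young inequality, we get
\[
(1+|i|)\,\|\hat w_k(i)\|_{L^2(I)}+\|\partial_t\hat w_k(i)\|_{L^2(I)}
\leq C\,\|\hat F_k(i)\|_{L^2(I)} .
\]
The squared norm of $W^{j,2}(\gamma)$ is equivalent to
$\sum_i(1+|i|)^j\hat w(i)^2$. So the estimate gives the stated regularity, and it
shows that $S$ is compact with values in $L^2(I;W^{1,2}(\gamma))$. Since $D^*$ is
bounded from $W^{j,2}(\gamma)$ to $W^{j-1,2}(\gamma)$, also $D^*S$ is compact. The
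formula for $\rho$ follows from (\ref{commut}).

In particular $\rho\in L^2(I;W^{1,2}(\gamma))$ and
$\partial_t\rho\in L^2(I;W^{-1,2}(\gamma))$. Thus $\rho$ is continuous in
$L^2(\gamma)$ and the usual chain rule holds. For a solution of (\ref{fp}) and a
function $\Phi$ with Lipschitz derivative it reads
\begin{equation}\label{chain}
\frac d{dt}\int\Phi(\rho)\,d\gamma
=\int\Phi''(\rho)\Big(\rho\,\beta\cdot D\rho-\frac12|D\rho|^2\Big)d\gamma .
\end{equation}
With $\Phi(\rho)=\rho^2$ we obtain $\frac d{dt}\|\rho\|^2\leq R^2\|\rho\|^2$. This
gives the bound. The same computation with zero initial value gives uniqueness.
Existence follows from the Fredholm alternative for $\rho=1+D^*S(\beta\rho)$.
Finally $\Phi(\rho)=(\rho^-)^2$ gives $\rho\geq0$, and $\Phi(\rho)=\rho$ gives
conservation of mass.
\end{proof}

By the Girsanov theorem $Z_t$ has a density $f_t$ with respect to $\gamma$, bounded
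in $L^2(\gamma)$ for $t\in[t_0,T]$, and $f_{t_0}=1$. Let
$b(t,z)=\E[\Pi_nu_t\,|\,Z_t=z]$, in a bounded and jointly measurable version. We
extend $f$ and $b$ to $I$ by
\[
f_t=h_{2T-t},\qquad b(t,\cdot)=0,\qquad t>T .
\]
Then $\Lambda f=D^*(bf)$ on $I$. On $[t_0,T]$ this is the It\^o formula for
(\ref{coord}), applied to Hermite polynomials. After $T$ it is the equation for $h$,
with time reversed. The two parts match because $h_t\to f_T$ in $L^2(\gamma)$ as
$t\uparrow T$. Hence
\begin{equation}\label{repr}
f=1+D^*S(bf).
\end{equation}
We denote by $m$ the measure $f\,d\gamma\,dt$ on $I\times\R^n$.

\subsection{An obstacle problem}

A plain truncation of the drift $b$ would in general change the density everywhere.
We look instead for a bounded drift that leaves the density unchanged on a large set.

\begin{proposition}\label{obstacle}
For every $R>0$ there are a measurable vector field $\beta$ with $|\beta|\leq R$ and
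a Borel set $B\subset I\times\R^n$ such that $\rho=\rho^\beta$ satisfies
\begin{equation}\label{agree}
\rho=f,\qquad D\rho=Df,\qquad\beta\rho=bf\qquad\text{almost everywhere outside }B,
\end{equation}
and
\begin{equation}\label{size}
\iint_B\rho=m(B)\leq\frac1R\int(2|b|-R)^+\,dm .
\end{equation}
\end{proposition}

\begin{proof}
Let $\calk=\{\beta\in\mathbb L^2:|\beta|\leq R\}$. With the weak topology, $\calk$
is convex, compact and metrizable. For $\beta\in\calk$ set
$w^\beta=S(bf-\beta\rho^\beta)$. By (\ref{repr}) and lemma \ref{linear},
\begin{equation}\label{diff}
f-\rho^\beta=D^*w^\beta .
\end{equation}

\emph{Step 1: choice of $\beta$.} We claim that $\beta\mapsto w^\beta$ is continuous
from $\calk$ to $\mathbb L^2$ with the norm topology. Let $\beta_j\to\beta$ in
$\calk$. The fields $\beta_j\rho^{\beta_j}$ are bounded in $\mathbb L^2$, so the
sequence $\rho^{\beta_j}$ is relatively compact. If a subsequence converges to
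$\rho$, then $\beta_j\rho^{\beta_j}\to\beta\rho$ weakly along it. Hence
$\rho=1+D^*S(\beta\rho)$, that is $\rho=\rho^\beta$. Thus the whole sequence
$\beta_j\rho^{\beta_j}$ converges weakly to $\beta\rho^\beta$. The claim follows,
since $S$ is compact.

Now define
\[
\Gamma(\beta)=\Big\{\beta'\in\calk\ :\ \iint\beta'\cdot w^\beta=R\iint|w^\beta|\Big\}.
\]
These sets are nonempty and convex, and by the claim $\Gamma$ has closed graph. By
the theorem of Fan and Glicksberg \cite{Fan,Gl}, a set valued map with these
properties on a compact convex subset of a locally convex space has a fixed point.
Choose $\beta\in\Gamma(\beta)$, and write $w=w^\beta$, $\rho=\rho^\beta$ and
$B=\{w\neq0\}$. Then
\begin{equation}\label{eqw}
(\Lambda+\kappa_k)w_k=b_kf-\beta_k\rho,\qquad\beta=R\,\frac w{|w|}\quad\text{on }B.
\end{equation}

\emph{Step 2: the complement of $B$.} The gradient of a Sobolev function vanishes
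almost everywhere on its zero set, see \cite[Lemma 7.7]{GT}. Applying this in the
variables $(t,z)$ we get $\partial_tw=0$ and $\nabla w=0$ almost everywhere outside
$B$. Applying it to $\nabla w(t,\cdot)$, for almost every $t$, we get $\nabla^2w=0$
there as well. Now (\ref{agree}) follows from (\ref{diff}) and (\ref{eqw}). The
functions $f$ and $\rho$ have the same total mass and agree outside $B$, so
$\iint_B\rho=m(B)$.

\emph{Step 3: the measure of $B$.} Let $j(w)=(\delta^2+|w|^2)^{1/2}-\delta$, with
$\delta>0$. We multiply (\ref{eqw}) by $\partial_kj(w)$, sum over $k$ and integrate:
\begin{align*}
\iint\frac{(bf-\beta\rho)\cdot w}{(\delta^2+|w|^2)^{1/2}}
={}&\int j(w_{2T-t_0})\,d\gamma
+\frac12\sum_k\iint\<\nabla^2j(w)D_kw,D_kw\>\\
&+\sum_k\iint\frac{\kappa_kw_k^2}{(\delta^2+|w|^2)^{1/2}} .
\end{align*}
The three terms on the right are nonnegative, because $j$ is nonnegative and convex
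and (\ref{sign}) holds. Letting $\delta\to0$ we find
$R\iint_B\rho\leq\iint_B|b|f$, that is $R\,m(B)\leq\int_B|b|\,dm$. Therefore
\[
R\,m(B)\leq\int_B(2|b|-R)\,dm ,
\]
and (\ref{size}) follows.
\end{proof}

\subsection{A priori estimates}

\begin{proposition}\label{trunc}
For every $R>0$,
\begin{equation}\label{stimatrunc}
\int_{t_0}^T\!\!\int\big(|D\log h_t|\wedge R\big)^2h_t\,d\gamma\,dt
\leq\int\Big[(|b|\wedge R)^2+2R\,(2|b|-R)^+\Big]dm .
\end{equation}
\end{proposition}

\begin{proof}
Take $\beta$, $\rho$ and $B$ from proposition \ref{obstacle}, and let
$G=\{t>T\}\setminus B$. We use (\ref{chain}) with
$\Phi(\rho)=(\rho+\delta)\log(\rho+\delta)$, $\rho\geq0$. By the Jensen inequality
$\int\Phi(\rho_t)d\gamma\geq\Phi(1)=\int\Phi(\rho_{t_0})d\gamma$, so that
\[
0\leq\iint\frac{2\rho\,\beta\cdot D\rho-|D\rho|^2}{\rho+\delta}.
\]
The integrand is everywhere at most $|\beta|^2\rho$. On $G$ we have $b=0$, so by
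(\ref{agree}) the integrand equals $-|Df|^2/(f+\delta)$ there. Letting $\delta\to0$
we obtain
\[
\int_G|D\log f|^2\,dm\leq\iint|\beta|^2\rho .
\]
Outside $B$ we have $\rho=f$, and $b=\beta$ where $f>0$. Thus
$|\beta|^2\rho=(|b|\wedge R)^2f$ outside $B$. The integral of $|\beta|^2\rho$ over
$B$ is at most $R^2m(B)$. It follows that
\[
\int_{\{t>T\}}\big(|D\log f|\wedge R\big)^2dm
\leq R^2m(B)+\int_G|D\log f|^2dm
\leq2R^2m(B)+\int(|b|\wedge R)^2dm .
\]
The first integral is the left hand side of (\ref{stimatrunc}), by the definition of
$f$ after time $T$. We conclude by (\ref{size}).
\end{proof}

Every cost in our class is a superposition of truncated squares. The next lemma
allows us to integrate (\ref{stimatrunc}) in $R$.

\begin{lemma}\label{lemmag}
Under hypothesis \ref{ipg} there are $c\geq0$ and a positive measure $\chi$ on
$(0,\infty)$ such that, for all $r\geq0$,
\[
g(r)=c\,r^2+\int(r\wedge R)^2\,\chi(dR),\qquad
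\int2R\,(2r-R)^+\,\chi(dR)\leq4(p-2)\,g(r).
\]
\end{lemma}

\begin{proof}
The first formula is the representation of the concave nondecreasing function
$g(\sqrt{\cdot})$ through its second derivative. It gives, for almost every $s>0$,
\[
\int_{(0,s)}R^2\,\chi(dR)=g(s)-\frac s2\,g'(s)\leq\frac{2-q}2\,g(s),
\]
where we used $sg'(s)\geq qg(s)$. For $r>0$ we have
\[
2R\,(2r-R)^+=4r\int_0^{2r}R^2\,1_{\{R<s\}}\,\frac{ds}{s^2},
\]
and $g(s)\leq g(2r)(s/2r)^q$ for $s\leq2r$. Hence
\[
\int2R\,(2r-R)^+\chi(dR)\leq2(2-q)\,r\int_0^{2r}\frac{g(s)}{s^2}\,ds
\leq\frac{2-q}{q-1}\,g(2r).
\]
Since $(2-q)/(q-1)=p-2$, the result follows from (\ref{growth}).
\end{proof}

\section{The exponential transform in the superquadratic case: unbounded controls}
\label{secmain}

We can now prove the main result.

\begin{theorem}\label{main}
Assume hypotheses \ref{ipAQ} and \ref{ipg}. For every Borel probability measure
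$\nu$ on $H$,
\begin{equation}\label{maineq}
\calc_g(\nu)\leq\cale_g(\nu)\leq\big(1+4(p-2)\big)\,\calc_g(\nu).
\end{equation}
In particular $\nu$ can be reached at finite cost if and only if
$\cale_g(\nu)<\infty$. In that case the F\"ollmer control $u^\nu$ is optimal up to
the factor $1+4(p-2)$.
\end{theorem}

\begin{proof}
The first inequality is proposition \ref{follmer}. For the second, let $u$ be a
control with final law $\nu$, and fix $n$. We have to show that
\begin{equation}\label{toprove}
\cale^n_g(\nu)\leq\big(1+4(p-2)\big)\,\E\int_0^Tg(|u_t|)\,dt .
\end{equation}

Suppose first that $u$ is bounded and vanishes on $[0,t_0]$. Since $b$ is bounded,
letting $R\to\infty$ in (\ref{stimatrunc}) gives
\[
\int_{t_0}^T\!\!\int|D\log h^n_t|^2h^n_t\,d\gamma_n\,dt\leq\int|b|^2dm .
\]
We multiply this inequality by $c$ and add the integral of (\ref{stimatrunc}) with
respect to $\chi$. By lemma \ref{lemmag},
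\[
\int_{t_0}^T\!\!\int g\big(|D\log h^n_t|\big)h^n_t\,d\gamma_n\,dt
\leq\big(1+4(p-2)\big)\int g(|b|)\,dm .
\]
By the Jensen inequality, $\int g(|b|)dm\leq\E\int_0^Tg(|u_t|)dt$. Since $t_0$ can be
taken arbitrarily small, (\ref{toprove}) holds.

For a general $u$, set $u^j_t=u_t\,1_{\{|u_t|\leq j,\ t>1/j\}}$. The cost of $u^j$ is
at most that of $u$, and $X^{u^j}_T\to X^u_T$ in $L^1(\Omega;H)$. So the final laws
converge weakly. The corresponding functions $h^n_t$ and $Dh^n_t$ then converge
pointwise, and the limit $h^n_t$ is positive. The Fatou lemma gives (\ref{toprove}).
\end{proof}

\begin{remark}\rm
There is also a weak type estimate at $q=1$. The integrand on the right of
(\ref{stimatrunc}) is at most $4R|b|$. Let $\nu$ be as in proposition \ref{follmer},
and let $u$ be any control with final law $\nu$. Applying the Fatou lemma in $j$ as
above, and then in $n$, we get
\[
\int_0^T\P\big(|u^\nu_t|>R\big)\,dt\leq\frac4R\,\E\int_0^T|u_t|\,dt,\qquad R>0 .
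\]
\end{remark}

The constant in (\ref{maineq}) is exact for $p=2$. It also has the right order as
$p\to\infty$.

\begin{proposition}\label{sharp}
Let $H=\R$, $A=0$, $Q=1$, $x=0$, $T=1$ and $g(r)=r^q$, $1<q\leq2$. If
$\cale_g(\nu)\leq K\,\calc_g(\nu)$ for all $\nu$, then $K\geq c_0\,p$, where $c_0>0$
is an absolute constant.
\end{proposition}

\begin{proof}
Let $\varphi_t$ be the centered Gaussian density of variance $t$. Fix
$0<\delta<1/4$. For $t\in[1-\delta,1]$ put $\tau=t-1+2\delta$ and
\[
\varrho_t=\varphi_t-\varepsilon(\tau-\delta)\varphi_\tau',\qquad
b(t,\cdot)=\varepsilon\varphi_\tau/\varrho_t .
\]
As $\varepsilon\to0$, $\varrho_t/\varphi_t\to1$ uniformly. So for small $\varepsilon$
the function $\varrho_t$ is a probability density, and $b$ is bounded and Lipschitz
in space. Moreover $\partial_t\varrho=\frac12\varrho''-(b\varrho)'$. Let $u$ vanish up
to time $1-\delta$ and equal $b(t,X_t)$ afterwards. By the uniqueness in lemma
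\ref{linear}, the final law $\nu$ has density
$\varphi_1-\varepsilon\delta\varphi'_{2\delta}$. A Gaussian computation gives, in the
original space variable,
\[
h^1_t=1-\varepsilon\delta\,t\,\varphi'_{\vartheta}/\varphi_t,\qquad
\vartheta=2\delta t^2+t(1-t).
\]
We divide the inequality $\cale_g(\nu)\leq K\,\E\int_0^1|u_t|^qdt$ by $\varepsilon^q$
and let $\varepsilon\to0$. By the Fatou lemma,
\[
\delta^q\int_0^1t^q\int_\R\big|(\varphi'_\vartheta/\varphi_t)'\big|^q\varphi_t\,dy\,dt
\leq K\int_{1-\delta}^1\int_\R\varphi_\tau^q\,\varphi_t^{1-q}\,dy\,dt .
\]
Next we substitute $t=1-\delta s$ and $y=\sqrt\delta\,z$, divide by
$\delta^{(3-q)/2}\varphi_1(0)^{1-q}$, and let $\delta\to0$. Using the Fatou lemma on
the left and dominated convergence on the right, we find
\[
\int_2^\infty\|\varphi_s''\|_{L^q}^q\,ds\leq K\int_1^2\|\varphi_s\|_{L^q}^q\,ds\leq K .
\]
By scaling, the left hand side equals
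$\frac2{3(q-1)}\,2^{-3(q-1)/2}\,\|\varphi_1''\|_{L^q}^q$. The last two factors are
bounded below for $1\leq q\leq2$, and $1/(q-1)=p-1\geq p/2$.
\end{proof}

\subsection{Application to the value function}

Let $\phi:H\to\R$ be Borel and bounded from below. We define
\[
J(x,u)=\E\int_0^Tg(|u_t|)\,dt+\E\phi(X^u_T),\qquad v(0,x)=\inf_uJ(x,u).
\]
The value $v(t,x)$ is obtained on replacing $T$ by $T-t$. For $g(r)=r^q/q$ the
Hamiltonian is $-|z|^p/p$. If in addition $\phi$ is bounded and Lipschitz, $v$ is the
mild solution of (\ref{hjb}), see \cite{Mas}. The proofs below do not use this fact.

\begin{theorem}\label{value}
Assume hypotheses \ref{ipAQ} and \ref{ipg}, and set
\[
V(x)=\inf_\nu\Big\{\int_H\phi\,d\nu+\cale_g(\nu)\Big\},
\]
where $\nu$ ranges over the Borel probability measures on $H$. If $v(0,x)<\infty$,
then
\begin{equation}\label{sandwich}
v(0,x)\leq V(x)\leq v(0,x)+4(p-2)\big(v(0,x)-\inf\phi\big).
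\end{equation}
If $\phi$ is bounded and continuous, (\ref{sandwich}) also holds when the infimum
defining $V$ is restricted to the laws $f\caln_T$, with $f\in L^2(\caln_T)$ depending
on finitely many coordinates. For these laws the energy is (\ref{energyf}) and the
F\"ollmer control is (\ref{feedback}).
\end{theorem}

\begin{proof}
The first inequality follows from proposition \ref{follmer}. Let $u$ be a control
with $J(x,u)<\infty$ and final law $\nu$. We have
$\E\int_0^Tg(|u_t|)dt\leq J(x,u)-\inf\phi$, so theorem \ref{main} gives
\begin{equation}\label{onecontrol}
\int\phi\,d\nu+\cale_g(\nu)\leq J(x,u)+4(p-2)\big(J(x,u)-\inf\phi\big).
\end{equation}
Taking the infimum over $u$ proves (\ref{sandwich}).

Let now $\phi$ be bounded and continuous. By truncation, $v(0,x)$ is the infimum of
$J$ over bounded controls. For such a control $\nu$ has a density in $L^2(\caln_T)$,
by the Girsanov theorem. Let $Y$ and $\bar Y$ be independent, with laws $\nu$ and
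$\caln_T$, and let $\nu^{(n)}$ be the law of $\Pi_nY+(1-\Pi_n)\bar Y$. This law
belongs to the restricted class, and
$\cale_g(\nu^{(n)})=\cale^n_g(\nu)\leq\cale_g(\nu)$. Since $\nu^{(n)}\to\nu$ weakly,
the restricted infimum is at most the left hand side of (\ref{onecontrol}). We
conclude as before.
\end{proof}

For $g(r)=r^2/2$ the energy is the relative entropy, and (\ref{sandwich}) reduces to
the Gibbs variational formula for $-\log P_T[e^{-\phi}](x)$.

\subsection{Measurable final conditions}

We call a Borel set $N\subset H$ \emph{negligible} if any two bounded Borel final
conditions that agree outside $N$ give the same value $v(0,x)$.

\begin{theorem}\label{polar}
Assume hypotheses \ref{ipAQ} and \ref{ipg}. For a Borel set $N$ the following are
equivalent:
\begin{enumerate}
\item[(a)] $N$ is negligible;
\item[(b)] $\cale_g(\nu)=+\infty$ for every probability measure $\nu$ with $\nu(N)=1$;
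\item[(c)] $\P(X^u_T\in N)=0$ for every control of finite cost.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Suppose that (b) fails for some $\nu$. The final condition
$-L\,1_N$ has value at most $\cale_g(\nu)-L$, which is negative for large $L$. The
final condition $0$ has value $0$. So (a) implies (b).

Suppose that (c) fails for a control $u$, and let $\delta=\P(X^u_T\in N)>0$. Let
$\P'$ be $\P$ conditioned on this event. We find the drift of $W$ under $\P'$ by the
argument of \cite{Leo}. For a bounded simple adapted process $\zeta$ with finitely
many nonzero coordinates, the Jensen inequality and $\P'\leq\P/\delta$ give
\[
\E'\Big[\int_0^T\<\zeta_t,dW_t\>-\frac12\int_0^T|\zeta_t|^2dt\Big]\leq\log\frac1\delta .
\]
Applying this to the multiples of $\zeta$, we see that
$\zeta\mapsto\E'\int_0^T\<\zeta_t,dW_t\>$ is bounded for the norm of
$L^2(dt\otimes\P';H)$. So it is represented by a progressively measurable process
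$\bar u$ with $\E'\int_0^T|\bar u_t|^2dt<\infty$. The coordinates of
$W'=W-\int_0^\cdot\bar u_t\,dt$ are then continuous $\P'$-martingales with the same
brackets as those of $W$. By L\'evy's theorem, $W'$ is a cylindrical Wiener process
under $\P'$.

Under $\P'$ the process $X^u$ is the state driven by $W'$ and $u+\bar u$, and it ends
in $N$ almost surely. By convexity and (\ref{growth}),
$g(|u+\bar u|)\leq2g(|u|)+2g(|\bar u|)$, and both terms are integrable for
$dt\otimes\P'$. By theorem \ref{main} the final law has finite energy. Hence (b) fails.
\end{proof}

\section{Exact controllability for the heat equation}\label{secheat}

In this section $g(r)=r^q$, with $1<q\leq2$. For Gaussian laws that are diagonal in
the basis $(e_k)$, the criterion of theorem \ref{main} can be evaluated.

\begin{proposition}\label{gauss}
Assume hypothesis \ref{ipAQ}. Suppose that under $\nu$ the variables $\eta_k(T,\cdot)$
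are independent Gaussians, with means $\mu_k$ and variances $1+\varepsilon_k\geq0$.
Then $\nu$ can be reached at finite cost if and only if
\[
\int_0^T\Sigma(t)^{q/2}dt<\infty,\qquad\text{where}\quad
\Sigma(t)=\sum_ka_k\theta_k^2
\Big(\mu_k^2+\frac{\theta_k^2\varepsilon_k^2}{1+\theta_k^2\varepsilon_k}\Big).
\]
\end{proposition}

\begin{proof}
Under $h^n_t\gamma_n$ the coordinates $z_k$ are independent Gaussians, with means
$\theta_k\mu_k$ and variances $1+\theta_k^2\varepsilon_k$. Thus $U=D\log h^n_t$ is a
Gaussian vector, with components
\[
U_k=\sqrt{a_k}\Big(\theta_k\mu_k+
\frac{\theta_k^2\varepsilon_k}{1+\theta_k^2\varepsilon_k}(z_k-\theta_k\mu_k)\Big).
\]
So $\E|U|^2$ is the $n$-th partial sum of $\Sigma(t)$. Every Gaussian vector satisfies
$\E|U|^4\leq3(\E|U|^2)^2$. By the H\"older inequality, $\E|U|^q$ is then comparable to
$(\E|U|^2)^{q/2}$, with absolute constants. We conclude by monotone convergence and
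theorem \ref{main}.
\end{proof}

Let $\calo\subset\R^d$ be a smooth bounded domain and $H=L^2(\calo)$. We consider
\begin{equation}\label{heat}
\left\{\begin{array}{l}
\displaystyle\frac{\partial X}{\partial t}(t,\xi)=\Delta X(t,\xi)+(\sqrt Q\,u_t)(\xi)
+\frac{\partial W^Q}{\partial t}(t,\xi),\qquad t\in[0,T],\ \xi\in\calo,\\[2mm]
X(0,\xi)=x(\xi),\qquad X(t,\cdot)=0\ \text{ on }\partial\calo,
\end{array}\right.
\end{equation}
where $W^Q=\sqrt Q\,W$. Here $(e_k)$ is a basis of Dirichlet eigenfunctions, and
$\alpha_k$ is comparable to $k^{2/d}$. We assume that $Qe_k=\lambda_ke_k$, with
$\lambda_k$ positive and bounded and $\sum_k\lambda_k/\alpha_k<\infty$. Then hypothesis
\ref{ipAQ} holds. For $d=1$ this includes space-time white noise. The cost of a control
is $\E\int_0^T\|u_t\|_{L^2(\calo)}^qdt$.

\begin{theorem}\label{thheat}
Let $1<q\leq2$ and $x,y\in L^2(\calo)$. For equation (\ref{heat}) the following are
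equivalent:
\begin{enumerate}
\item[(a)] some control of finite cost gives $X_T=y$ with positive probability;
\item[(b)] some control of finite cost gives $X_T=y$ almost surely;
\item[(c)] $d=1$, $q<4/3$, and
\begin{equation}\label{target}
\int_0^T\Big(\sum_k\frac{\alpha_k^2}{\lambda_k}\,e^{-2\alpha_ks}\,
\<y-e^{TA}x,e_k\>^2\Big)^{q/2}ds<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By theorems \ref{main} and \ref{polar}, both (a) and (b) say that the Dirac mass at $y$
has finite energy. We apply proposition \ref{gauss} with $\varepsilon_k=-1$ and
$\mu_k=\eta_k(T,y)$. Since $1-\theta_k(T-s)^2=c_k(s)/c_k(T)$, we get
\[
\Sigma(T-s)=\sum_k\frac{e^{-2\alpha_ks}\<y-e^{TA}x,e_k\>^2}{\lambda_k\,c_k(T)^2}
+\sum_k\frac{c_k(T-s)}{c_k(T)}\,\frac{e^{-4\alpha_ks}}{c_k(s)} .
\]
As $c_k(T)$ is comparable to $1/\alpha_k$, the first sum leads to (\ref{target}).

In the second sum we have $se^{-2\alpha_ks}\leq c_k(s)\leq s$. The ratio
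$c_k(T-s)/c_k(T)$ is at most $1$, and it is at least $1/2$ for $s\leq T/2$. So this sum
is bounded away from $s=0$, and it is comparable to $s^{-1-d/2}$ as $s\to0$. Its power
$q/2$ is integrable if and only if $q<4/(d+2)$. Since $q>1$, this means $d=1$ and
$q<4/3$.
\end{proof}

Condition (\ref{target}) holds for $y=0$ and every $x$ whenever $1/\lambda_k$ grows at
most polynomially. In particular, on an interval with white noise, the value function
associated with (\ref{hjb}) depends on the single number $\phi(0)$ exactly when $p>4$.
In finite dimensions the second sum above is of order $1/s$, and the corresponding
threshold is $p=2$.

\end{document}
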